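\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{enumerate}

\newcommand{\Norm}[1]{\|#1\|}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Ints}{\mathbb{Z}}
\newcommand{\Controls}{\mathbb{U}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Flow}{\varphi}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Id}{\mathrm{id}}
\newcommand{\Ev}{\mathcal{N}}
\newcommand{\Dec}{\mathcal{D}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\naff}{n_{\mathrm{aff}}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\Sgn}{Sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{sublemma}{Sublemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Optimal approximation of flows of control systems by recurrent neural networks}
\author{Claude}
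\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how large a recurrent neural network must be in order to approximate the flow function of a continuous-time control system.
Aguiar, Das and Johansson showed that an architecture with one recurrent layer, evaluated once per control period, is universal on bounded time intervals.
We determine the width it needs, up to logarithmic factors.
Suppose that the flow over one period has $s$ bounded derivatives, that the state and the input parameter have total dimension $d$, and that step errors are amplified by at most $S$.
For $\tanh$ networks with polynomially bounded weights, the worst-case width for accuracy $\eps$ is then $\eps^{-(d+1)/(2s)}+(S/\eps)^{d/(2s)}$.
This is at most of the order of the square root of the width given by the usual construction, and it covers unbounded time intervals for exponentially incrementally stable systems.
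We also find the optimal width with affine encoder and decoder, and show that continuity of the flow is necessary and sufficient for universality.
\end{abstract}

\section{Introduction}

The flow function of a control system returns the state at any requested time, given the initial state and the input.
A learned model of it can therefore take the place of numerical integration.
Aguiar, Das and Johansson~\cite{ADJa,ADJ} proposed such a model, made of an encoder, a discrete-time Recurrent Neural Network (RNN) and a decoder, and it has since been applied to spatiotemporal systems~\cite{Ruiter}.
They proved that it is a universal approximator on bounded time intervals~\cite[Theorem~1]{ADJ}, and left open both the size of the network and the extension to unbounded intervals.

Universality of recurrent networks is classical~\cite{Sontag92,SZ}.
The usual proof replaces the right-hand side of the system by a network with one hidden layer.
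Stability assumptions make such arguments uniform in time, see Hanson and Raginsky~\cite{HR} and Bishop~\cite{Bishop}.
With $n$ neurons, one hidden layer approximates a function with $s$ derivatives in $d$ variables at the rate $n^{-s/d}$~\cite{Mhaskar,Petrushev,FuWang}, and the recurrent network inherits this rate.

Several other quantitative results are available.
Jiao et al.~\cite{Jiao} obtain nearly optimal rates for deep RNNs on smooth functions of the whole input history.
Their depth grows, and their exponent deteriorates, with the length of the sequence.
Pan et al.~\cite{Pan} prove metric-entropy optimality for Lipschitz fading-memory systems.
Abadie et al.~\cite{Abadie} approximate static functions by an RNN of fixed size that runs for longer as the accuracy increases.
For neural differential equations there are upper bounds that grow at least exponentially with the horizon~\cite{ALZ,LiMatzakos}, and Li and Matzakos~\cite{LiMatzakos} note that in their setting the least sufficient width is unknown.

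An RNN with $n$ neurons has about $n^2$ weights, so one may hope for the rate $n^{-2s/d}$.
Quadratic savings of this kind are known for finite automata over a fixed alphabet, by Horne and Hush~\cite{HH} and Indyk~\cite{Indyk}, and for feedforward networks with several hidden layers~\cite{SYZ,LSYZ}.
The difficulty for a control system is that only one layer is evaluated before the next input arrives.
A multilayer approximation of the dynamics falls behind the system, while processing several inputs at once raises the dimension and spoils the exponent.

This paper makes three contributions.
The first is a construction that attains the doubled exponent without falling behind, and at all times between the sampling instants.
The second is a lower bound that matches it, up to logarithms, in both the accuracy and the horizon.
The third is the removal of the differentiability and Lipschitz assumptions from~\cite[Theorem~1]{ADJ}.

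Our network runs a coarse simulation that is on time and an accurate one that is a step late.
The coarse state selects a local model for the accurate state, in the spirit of the two-scale feedforward constructions in~\cite{Yarotsky,SYZ}.
In return, the accurate state corrects the coarse one by choosing among finitely many trajectories computed in advance, an idea taken from the carry-select adder~\cite{Bedrij}.

Sections~\ref{sec:prelim} and~\ref{sec:arch} fix the setting and recall the architecture.
The results are stated in Section~\ref{sec:statement}.
Section~\ref{sec:dt} contains the simulation of discrete-time systems, from which the upper bounds are derived in Section~\ref{sec:proof}.
Section~\ref{sec:odes} verifies the assumptions for differential equations and proves the lower bounds.
We close with an example in Section~\ref{sec:example} and some open questions in Section~\ref{sec:conclusion}.

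\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $\Norm{\cdot}$ for the Euclidean norm, $\Norm{\cdot}_\infty$ for the maximum norm, and $N_a(K)$ for the closed $a$-neighbourhood of a set $K$.
For a continuous function $g$ on $\Reals^D$ and an integer $s\ge1$, $\Norm{g}_s$ is the largest essential supremum of the norm of a weak partial derivative of $g$ of order $0,\dots,s$.
Thus $\Norm{g}_1<\infty$ means that $g$ is bounded and Lipschitz.
The Fourier transform is $\widehat g(\xi)=\int g(p)\ee^{-\ii\xi\cdot p}\dd p$.

The constant $C$ may change from line to line.
It depends only on the activation function, the dimensions $d_x,d_\omega$, the regularity parameters $s,R$, and quantities declared to be fixed.
A term $O(a)$ has norm at most $Ca$.
In the presence of a parameter $M\ge2$, \emph{polynomially bounded} means bounded by $M^C$.

We use two facts on interpolation of degree $n$ at the Chebyshev points of $[-1,1]$~\cite[Theorems~8.2 and~15.2]{Trefethen}.
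If a function is holomorphic and bounded by $A$ in the Bernstein ellipse of parameter $\varrho>1$, the interpolation error is at most $4A\varrho^{-n}/(\varrho-1)$.
The Lagrange polynomials satisfy $\sum_l|\Lag_l|\le1+\frac2\pi\log(n+1)$ on $[-1,1]$.

\subsection{Flows of control systems}
Let $X\subset\Reals^{d_x}$ be open and let $\Controls$ be a set of inputs $u:\Reals_{\ge0}\to\Reals^{d_u}$ that is closed under the shifts $u^t:=u(t+\cdot)$.
A \emph{flow} is a map $\Flow:\Reals_{\ge0}\times X\times\Controls\to X$ such that $\Flow(0,x,u)=x$,
\[
\Flow(t+t',x,u)=\Flow(t',\Flow(t,x,u),u^t),
\]
and $\Flow(t,x,u)$ depends on $u$ only through its values on $[0,t)$.

\subsection{Neural networks as function approximators}
A \emph{network with $n$ neurons} is a map
\[
v\mapsto A_2\,\sigma(A_1v+b_1)+b_2,
\]
where $A_1$ has $n$ rows and the activation $\sigma$ acts on each coordinate.
All entries of the matrices and vectors are called \emph{weights}.
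If $\sigma$ is bounded, continuous and nonconstant, networks are dense in the continuous functions on any compact set~\cite{Hornik}.
For rates we need more.

\begin{definition}[Regular activation]
The function $\sigma:\Reals\to\Reals$ is \emph{regular} if, for some $c>0$, it extends holomorphically to $\{w:|\mathrm{Im}\,w|<c(1+|\mathrm{Re}\,w|)\}$, satisfies $|\sigma'(w)|\le c^{-1}\ee^{-c|w|}$ there, and $\int_\Reals\sigma'\neq0$.
\end{definition}

Examples are $\tanh$, the logistic function and the error function.
For regular $\sigma$ we put $\psi:=\sigma''$ and fix $t_0\in\Reals$ with $\psi(t_0)\ne0$.
By Cauchy's estimates, every derivative of $\sigma$ decays exponentially on a smaller region of the same shape.
In particular, $\psi$ is bounded on a double sector around the real axis, and a contour shift shows that $\widehat\psi$ decays exponentially.
Since $\widehat\psi(\nu)=\ii\nu\widehat{\sigma'}(\nu)$, there is $\nu_0\in(0,1]$ with
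\begin{equation}\label{eq:psihat}
|\widehat\psi(\nu)|\ge|\nu|/C,\qquad|\nu|\le\nu_0 .
\end{equation}

\section{Architecture Definition}\label{sec:arch}
The inputs and the architecture are those of~\cite{ADJ}.

\subsection{Class of inputs}
Fix a period $\Delta>0$ and a map $\alpha:\Reals^{d_\omega}\times\Reals_{\ge0}\to\Reals^{d_u}$ that is $1$-periodic in its last argument.
A sequence $(\omega_k)$ in $\Reals^{d_\omega}$ generates the input
\[
u(t)=\alpha(\omega_k,t/\Delta),\qquad k\Delta\le t<(k+1)\Delta .
\]
The choice $\alpha(\omega,t)=\omega$ gives piecewise constant inputs.
We write $\Controls(K_\omega)$ for the inputs generated by sequences in $K_\omega$, and $u_\omega$ for the input generated by the constant sequence $\omega$.
An input is always given together with its sequence.
Throughout, $d_x,d_\omega\ge1$ and $d:=d_x+d_\omega$.

\subsection{Representing flows by discrete-time systems}
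For $\tau\in[0,1]$ let $\Phi(\tau,x,\omega):=\Flow(\tau\Delta,x,u_\omega)$.
The sampled states $x_k:=\Flow(k\Delta,x,u)$ satisfy
\[
\Flow((k+\tau)\Delta,x,u)=\Phi(\tau,x_k,\omega_k).
\]
A \emph{model} consists of an encoder $\beta:\Reals^{d_x}\to\Reals^{d_z}$, a decoder $\gamma:\Reals^{d_z}\to\Reals^{d_x}$, each a network or an affine map, and a recurrent layer $h(\tau,z,\omega)=\sigma(A(\tau,z,\omega)+b)\in\Reals^{d_z}$ with $A$ linear.
It computes $z_0=\beta(x)$, $z_{k+1}=h(1,z_k,\omega_k)$ and
\[
\hat\Flow((k+\tau)\Delta,x,u)=\gamma\big((1-\tau)z_k+\tau h(\tau,z_k,\omega_k)\big).
\]
Its \emph{width} is the largest of $d_z$ and the numbers of neurons of $\beta$ and $\gamma$.
The model is \emph{affine} if $\beta$ and $\gamma$ are affine.

As in the proof of~\cite[Theorem~2]{ADJ}, we may work with affine images of the hidden state.
The following version of that step keeps control of the weights.

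\begin{lemma}\label{lem:real}
Let $\tilde H:\Reals^{1+d_r+d_\omega}\to\Reals^{d_r}$ be a network with $n$ neurons, let $\iota:\Reals^{d_x}\to\Reals^{d_r}$ be affine, and let $\tilde\Gamma:\Reals^{d_r}\to\Reals^{d_x}$ be affine or a network with at most $n$ neurons.
Put $r_0=\iota(x)$ and $r_{k+1}=\tilde H(1,r_k,\omega_k)$. Then
\[
\tilde\Gamma\big((1-\tau)r_k+\tau\tilde H(\tau,r_k,\omega_k)\big)
\]
is the output of a model of width $n+d_r$ with $\gamma\circ\beta=\tilde\Gamma\circ\iota$.
The model is affine if $\tilde\Gamma$ is, and its weights are bounded by a polynomial in $n$, $d_r$ and the largest given weight.
\end{lemma}
\begin{proof}
Write $\tilde H(v)=A_2\sigma(A_1v+b_1)+b_2$, and regard $\sigma(0)$ as a vector in $\Reals^{d_r}$.
For $z=(z',z'')\in\Reals^n\times\Reals^{d_r}$ set
\begin{align*}
\mathcal R(z)&=A_2z'+b_2+z''-\sigma(0),\\
h(\tau,z,\omega)&=\big(\sigma(A_1(\tau,\mathcal R(z),\omega)+b_1),\ \sigma(0)\big),\\
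\beta(x)&=\big(0,\ \iota(x)-b_2+\sigma(0)\big),
\end{align*}
and $\gamma=\tilde\Gamma\circ\mathcal R$.
Then $\mathcal R\circ\beta=\iota$ and $\mathcal R(h(\tau,z,\omega))=\tilde H(\tau,\mathcal R(z),\omega)$, and $\mathcal R$ commutes with convex combinations.
\end{proof}

\section{Statement of the Main Result}\label{sec:statement}
Let $K_x\subset X$ and $K_\omega\subset\Reals^{d_\omega}$ be compact, and let $T\in[0,\infty]$.
A model is \emph{$\eps$-accurate} if
\[
\Norm{\Flow(t,x,u)-\hat\Flow(t,x,u)}<\eps
\]
for all finite $t\in[0,T]$, $x\in K_x$ and $u\in\Controls(K_\omega)$.
We denote by $K$ the set of all sampled states $x_k$ with $k\Delta\le T$ that arise from such $x$ and $u$.
For $S\ge1$ and $0<\eps\le1/2$, put $\Lambda:=\log(S/\eps)$ and
\begin{align*}
n_\star&:=\eps^{-\frac{d+1}{2s}}+(S/\eps)^{\frac{d}{2s}},\\
\naff&:=\eps^{-\frac{d+1}{s}}+(S/\eps)^{\frac{d}{2s}} .
\end{align*}

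\begin{theorem}\label{thm:main}
Let $\sigma$ be regular, let $s\ge1$ be an integer and let $R,S\ge1$. Assume the following.
\begin{enumerate}
\item $\Controls(K_\omega)\subset\Controls$, and all points of $K_x$ and $K_\omega$ have norm at most $R$.
\item On $[0,1]\times K\times K_\omega$, the map $\Phi$ agrees with a function $\bar\Phi:\Reals^{d+1}\to\Reals^{d_x}$ such that $\Norm{\bar\Phi}_s\le R$.
\item If $x\in K_x$, $\omega_k\in K_\omega$, $0\le\delta\le1/(RS)$ and
\[
\hat x_0=x,\qquad\Norm{\hat x_{k+1}-\bar\Phi(1,\hat x_k,\omega_k)}\le\delta
\]
for all $k$, then $\Norm{\hat x_k-x_k}\le S\delta$ whenever $k\Delta\le T$.
\end{enumerate}
Then for every $\eps\in(0,1/2]$ there exist
\begin{enumerate}[(a)]
\item an $\eps$-accurate model of width at most $C\Lambda^{d+2}n_\star$;
\item an $\eps$-accurate affine model with $\gamma\circ\beta=\Id$, of width at most $C\Lambda^{d+2}\naff$.
\end{enumerate}
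Their weights are bounded by $(S/\eps)^C$.
The constant $C$ depends only on $\sigma,d_x,d_\omega,s$ and $R$.
\end{theorem}

If $\bar\Phi(1,\cdot,\omega)$ is $L$-Lipschitz on $N_{1/R}(K)$ for all $\omega\in K_\omega$ and $T=N\Delta$, then by induction Assumption~3 holds with
\begin{equation}\label{eq:S}
S=\sum_{0\le k<N}L^k .
\end{equation}
For $L<1$ this allows $T=\infty$.
Both widths are optimal up to logarithmic factors, in the contracting and in the expanding case.

\begin{theorem}\label{thm:lower}
Let $\sigma$ be bounded and Lipschitz.
Fix $d_x,d_\omega,s$, a number $b\ge1$ and a positive $L\neq1$.
There are $R,c,\eps_0>0$ with the following property.
Let $\eps\le\eps_0$, let $T=N\Delta$ with $N\ge2$ an integer (or $N=\infty$ if $L<1$), and define $S$ by~\eqref{eq:S}.
Each statement below holds for some $\alpha,K_x,K_\omega$ and some flow of a smooth differential equation satisfying Assumptions~1--3.
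\begin{enumerate}[(a)]
\item Every $\eps$-accurate model with weights bounded by $(S/\eps)^b$ has width at least $c\,n_\star/\Lambda$.
\item Every such model that is affine has width at least $c\,\naff/\Lambda$.
\end{enumerate}
For $L>1$, the lower bound $c(S/\eps)^{d/(2s)}/\Lambda$ holds already for piecewise constant inputs, with accuracy required only at $t=T$.
\end{theorem}

Thus, at a fixed small accuracy and with $L=\ee^{\lambda\Delta}>1$, the worst-case width grows like $\ee^{\lambda Td/(2s)}$, up to powers of $T$.

For comparison, the proof in~\cite{ADJ} approximates the function $\Psi=x+(\Phi-x)/\tau$ by one hidden layer.
Even if $\Psi$ has $s$ bounded derivatives, the one-layer rate at accuracy $\eps/S$ gives the width $(S/\eps)^{(d+1)/s}$, which is at least $n_\star^2/4$.
Our saving concerns neurons.
The number of weights is the square of the width in order of magnitude, and the proof of Theorem~\ref{thm:lower} is a count showing that so many are needed.

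When no rate is asked for, the assumptions can be reduced to the minimum.

\begin{theorem}\label{thm:cont}
Let $\sigma$ be bounded, continuous and nonconstant, and let $\Controls(K_\omega)\subset\Controls$ for all compact $K_\omega$.
Then $\eps$-accurate models exist for all $\eps>0$, $T<\infty$ and compact $K_x,K_\omega$ if and only if $\Phi$ is continuous.
In that case they can be taken affine, with $\gamma\circ\beta=\Id$.
\end{theorem}

This contains~\cite[Theorem~1]{ADJ}, which requires $\Psi$ to extend continuously to $\tau=0$ and to be locally Lipschitz in $x$.

\section{Approximation of Discrete-Time Systems}\label{sec:dt}
In this section $\sigma$ is regular.
It is convenient to let a neuron be multiplied by affine functions of its arguments.

\begin{definition}[Layer]
A \emph{unit} is a function of the form $a(v)b(v)\psi(c(v))$ or $a(v)\sigma'(c(v))$, where $a,b,c$ are real affine functions.
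A \emph{layer} is a linear combination of units with vector coefficients.
It is \emph{plain} if all its units have the form $\psi(c(v))$.
Its \emph{coefficients} are those of the linear combination and of the affine functions.
\end{definition}

Taking $c\equiv t_0$ shows that constants are plain layers and that every real affine function is a layer with one unit.
Layers reduce to networks by the familiar use of difference quotients~\cite{Mhaskar}.

\begin{lemma}\label{lem:gates}
Consider a layer with $n$ units.
Suppose that $n$, its dimensions and its coefficients are bounded by $W\ge2$, and let $0<\eta<1$.
On the ball $\Norm v\le W$, the layer is within $\eta$ of a network with $4n$ neurons and weights bounded by $(W/\eta)^C$.
\end{lemma}
\begin{proof}
For $t>0$, the quotient
\[
t^{-2}\big[\sigma(c+ta+tb)-\sigma(c+ta)-\sigma(c+tb)+\sigma(c)\big]
\]
differs from $ab\,\psi(c)$ by at most $t|ab|(|a|+|b|)\sup|\sigma'''|$.
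Likewise, $t^{-1}[\sigma(c+ta)-\sigma(c)]$ differs from $a\sigma'(c)$ by at most $ta^2\sup|\sigma''|$.
Take $t=\eta W^{-C}$.
\end{proof}

The next theorem is the core of the paper.
It tolerates small errors in the update, so that Lemma~\ref{lem:gates} can be applied afterwards.

\begin{theorem}[Simulation with one layer per step]\label{thm:dt}
Let $F:\Reals^d\to\Reals^{d_x}$ satisfy $\Norm F_s\le R$.
For every $M\ge C$ there are an affine map $\iota:\Reals^{d_x}\to\Reals^{d_r}$ and layers $H:\Reals^{d_r+d_\omega}\to\Reals^{d_r}$ and $\Xi:\Reals^{d_r}\to\Reals^{d_x}$ as follows.
The dimension $d_r$ and the numbers of units are at most $CM^d\log^{d+1}M$, all coefficients are polynomially bounded, and the units of $\Xi$ have the form $a\psi(c)$.
Suppose that $\Norm x,\Norm{\omega_k}\le R$, $r_0=\iota(x)$ and
\begin{equation}\label{eq:run}
\Norm{r_{k+1}-H(r_k,\omega_k)}\le M^{-C},\qquad0\le k<N .
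\end{equation}
Let $\hat x_k=\Xi(r_k)$, and let $y_k$ consist of the first $d_x$ coordinates of $r_k$.
Then $\hat x_0=x$,
\begin{equation}\label{eq:defect}
\Norm{\hat x_{k+1}-F(\hat x_k,\omega_k)}\le CM^{-2s}
\end{equation}
for $k<N$, and for $k\le N$ we have $\Norm{r_k}\le M^C$ and
\begin{equation}\label{eq:lock}
\Norm{\hat x_k}\le R+1,\qquad\Norm{y_k-\hat x_k}\le M^{-s}.
\end{equation}
The constants do not depend on $N$.
\end{theorem}

The proof uses two lemmas.
The first is a form of the one-layer rate; compare~\cite{Petrushev,FuWang}.
We prove it because we need one set of units for all target functions, together with bounds on the coefficients.
Call a real function \emph{$M$-band-limited with mass $A$} if it equals $\int\ee^{\ii\xi\cdot p}\dd\mathfrak m(\xi)$ for a complex measure $\mathfrak m$ on $[-M,M]^D$ of total variation at most $A$.

\begin{lemma}\label{lem:dict}
Fix $D,B,q\ge1$.
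For $M\ge2$ there are at most $CM^D\log M$ affine functions $\ell_j:\Reals^D\to\Reals$, with polynomially bounded coefficients, such that sums $\sum_jc_j\psi(\ell_j)$ with $|c_j|\le AM^C$ approximate on $[-B,B]^D$
\begin{enumerate}[(i)]
\item every $M$-band-limited function with mass $A$, with error $CAM^{-q}$;
\item every $g$ with $\Norm g_{s'}\le A$, where $1\le s'\le q-D$, with error $CAM^{-s'}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i) it suffices to approximate each wave $\ee^{\ii\xi\cdot p}$, with coefficients that are Borel in $\xi$, and then to integrate and take real parts.

Let first $D=1$.
At the cost of an error $CM^{-q}$ we may assume $|\xi|\ge M^{-q}$.
Put $t=Mp/\nu_0$ and $\nu=\nu_0\xi/M$.
For a step $a>0$, Poisson summation gives
\[
a\sum_{j\in\Ints}\ee^{\ii\nu ja}\psi(t-ja)=\sum_{m\in\Ints}\widehat\psi(\nu_m')\ee^{\ii\nu_m't},
\]
where $\nu_m'=\nu+2\pi m/a$.
Take $a=1/(C\log M)$.
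By the decay of $\widehat\psi$, the terms with $m\ne0$ contribute $O(M^{-2q-1})$.
By the decay of $\psi$, so do the terms with $|ja|>BM/\nu_0+C\log M$.
We discard both and divide by $\widehat\psi(\nu)$, whose modulus is at least $M^{-q-1}/C$ by~\eqref{eq:psihat}.
This approximates $\ee^{\ii\nu t}=\ee^{\ii\xi p}$ with $CM\log M$ units that do not depend on $\xi$.

Let now $D\ge2$, and suppose that $\xi_1$ is a coordinate of largest modulus.
The other cases are symmetric and multiply the number of units by $D$.
Write $\xi=\xi_1(1,\theta)$ with $\theta\in[-1,1]^{D-1}$.
As a function of $\theta$, the wave is a product of entire functions of one variable, each bounded by $\ee^{BM}$ in the Bernstein ellipse of parameter $2$.
Interpolate each of them with degree $\lceil CM\rceil$.
Up to an error $C\ee^{-M}$, the wave becomes a combination of waves $\ee^{\ii\xi_1(1,\theta^l)\cdot p}$ along $CM^{D-1}$ fixed directions.
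The moduli of the coefficients sum to at most $(C\log M)^{D-1}\le CM$.
Apply the case $D=1$, with $DB$ and $q+1$, in each direction.

For (ii), multiply $g$ by a fixed smooth cutoff equal to $1$ on the box.
Convolve with $M^Dk(M\cdot)$, where $\widehat k$ is smooth, real, even, supported in $[-1,1]^D$ and equal to $1$ near $0$.
Since the moments of $k$ of positive order vanish, Taylor's formula shows that the result $P$ satisfies
\begin{equation}\label{eq:jackson}
|g-P|\le CAM^{-s'}\quad\text{on }[-B,B]^D .
\end{equation}
Moreover, $P$ is $M$-band-limited with mass $CAM^D$, so (i) applies.
\end{proof}

In the second lemma, one layer computes the output weights and the biases of another.
The essential point is that the first layer needs only a rough value $\tilde p$ of the argument $p$.

\begin{lemma}\label{lem:two}
Fix $D,B$, let $g:\Reals^D\to\Reals^{d_x}$ satisfy $\Norm g_s\le R$, and let $M\ge2$.
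There are $J\le CM^D\log M$ vectors $w_j$ and a plain layer $E$ with at most $CM^D\log^{D+1}M$ units, with polynomially bounded entries and coefficients, such that
\[
\Norm{g(p)-\Ev(E(\tilde p),p)}\le CM^{-2s}
\]
whenever $\tilde p\in[-B,B]^D$ and $\Norm{p-\tilde p}\le1/M$.
Here, for $\theta=(a_j,b_j)_{j\le J}$ with $a_j\in\Reals^{d_x}$ and $b_j\in\Reals$,
\[
\Ev(\theta,p):=\sum_{j\le J}a_j\psi(w_j\cdot p+b_j).
\]
\end{lemma}
\begin{proof}
For $m\in\Ints^D$ let $g_m(v)=g((m+v)/M)$.
Split $g_m$ into its Taylor polynomial of degree $s-1$ at $0$ and a remainder, and multiply both by a fixed smooth cutoff equal to $1$ on $[-3,3]^D$.
The first part then has $\Norm\cdot_{2s}\le C$, and the second has $\Norm\cdot_s\le CM^{-s}$.
Lemma~\ref{lem:dict}(ii) gives affine functions $\ell_j$, common to all $m$, and polynomially bounded vectors $c_{mj}$ with
\begin{equation}\label{eq:local}
g_m(v)=\sum_jc_{mj}\psi(\ell_j(v))+O(M^{-2s})
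\end{equation}
for $v\in[-3,3]^D$.

We next smooth the choice of $m$.
Let $q\ge2$ be a constant to be chosen.
Call a term \emph{negligible} if it is $O(M^{C_0-q/16})$ for an exponent $C_0$ independent of $q$.
Let $Z$ be a centred Gaussian vector with covariance $(q\log M)^{-1}I$.
The event $\Norm Z_\infty\ge1/2$ has probability at most $2DM^{-q/8}$, so the integral of $1+\Norm Z$ over it is $O(M^{-q/16})$.
Put $\mathsf m=\lfloor M\tilde p+Z\rfloor$, coordinatewise.
For a residue class $\kappa\in(\Ints/3\Ints)^D$, let $\mathsf m_\kappa$ be the unique point of $\kappa$ with $\Norm{\mathsf m_\kappa-\mathsf m}_\infty\le1$.
Define
\[
a_{\kappa j}(\tilde p)=\Ex\big[c_{\mathsf mj}\mathbf 1_{\{\mathsf m\in\kappa\}}\big],\qquad P_\kappa(\tilde p)=\Ex[\mathsf m_\kappa].
\]
Writing $[m]$ for the class of $m$, we have
\begin{multline}\label{eq:sum}
\sum_{\kappa,j}a_{\kappa j}\,\psi(\ell_j(Mp-P_\kappa))\\
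=\Ex\sum_jc_{\mathsf mj}\,\psi(\ell_j(Mp-P_{[\mathsf m]})).
\end{multline}
Let $m$ be a value that $\mathsf m$ can take when $\Norm Z_\infty<1/2$.
Any two such values differ by at most $1$ in each coordinate, so $\mathsf m_{[m]}=m$ on this event.
Hence $P_{[m]}-m$ is negligible.
Also $Mp-m\in[-3,3]^D$ and $g_m(Mp-m)=g(p)$.
By~\eqref{eq:local}, the expression~\eqref{eq:sum} equals $g(p)+O(M^{-2s})$ plus a negligible term.

It remains to compute $a_{\kappa j}$ and $P_\kappa$ by one layer.
Each is the convolution of a step function with a Gaussian density.
Setting the step function to zero outside $[-B-1,B+1]^D$ causes a negligible change on $[-B,B]^D$.
The Fourier transform of the convolution is then at most
\[
M^{C_0}\exp\big(-\Norm\xi^2/(2qM^2\log M)\big),
\]
and its integral outside $[-M',M']^D$ is negligible for $M'=qM\log M$.
Lemma~\ref{lem:dict}(i), with $M'$ in place of $M$, therefore gives one plain layer with $CM^D\log^{D+1}M$ units that computes all these functions with negligible error.
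The resulting change in the left side of~\eqref{eq:sum} is negligible too.
Fix $q$ so that all negligible terms are $O(M^{-2s})$.
Finally, $\ell_j(Mp-P_\kappa)=w_j\cdot p+\ell_j(-P_\kappa)$ for a fixed vector $w_j$, and the last term is affine in $P_\kappa$.
Reindexing the pairs $(\kappa,j)$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dt}]
Put $\rho=M^{-s}$ and $B=R+4$.
The number $L_F=dR\ge1$ is a Lipschitz constant of $F$. Let $\vartheta=1/(20L_F^3)$.
Take $E$ and $\Ev$ from Lemma~\ref{lem:two} for $g=F$.
By Lemma~\ref{lem:dict}(ii), with $CM$ in place of $M$, there is a plain layer $G$ with $CM^d\log M$ units such that
\[
\Norm{G-F}\le\vartheta\rho\quad\text{on }[-B,B]^d .
\]

We also need finitely many points $\zeta_i\in\Reals^{d_x}$ with $\Norm{\zeta_i}\le2$ and real plain layers $\Pi_i$, all independent of $M$, such that for $\Norm e\le2$
\begin{equation}\label{eq:select}
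\begin{gathered}
\sum_i\Pi_i(e)=1,\qquad\sum_i|\Pi_i(e)|\le2,\\
\sum_i|\Pi_i(e)|\,\Norm{e-\zeta_i}\le\vartheta .
\end{gathered}
\end{equation}
To obtain them, take a smooth partition of unity on $\{\Norm e\le2\}$ subordinate to balls of radius $\vartheta/2$ with centres $\zeta_i$.
Approximate its members closely by Lemma~\ref{lem:dict}, and replace the last approximation by one minus the sum of the others.

The state is $r=(y,\theta,p,e,(\pi_i,c_i,\tilde c_i)_i)$, and we set $\Xi(r)=\Ev(\theta,p)$.
The update $r^+=H(r,\omega)$ is
\begin{equation}\label{eq:update}
\begin{aligned}
\theta^+&=E(y,\omega),&p^+&=(\Xi(r),\omega),\\
e^+&=(\Xi(r)-y)/\rho,&\pi_i^+&=\Pi_i(e),\\
c_i^+&=G(y+\rho\zeta_i,\omega),&\tilde c_i^+&=G(c_i,\omega),\\
y^+&=\textstyle\sum_i\pi_i\,G(\tilde c_i,\omega).
\end{aligned}
\end{equation}
Each right-hand side is a layer in $(r,\omega)$, so $H$ is a layer of the stated size.
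The first line advances the accurate state.
The third line starts candidate trajectories around $y$ and advances them for two steps.
During these two steps the second line finds out which candidates started near the accurate state, and the last line selects them.

Define $\iota(x)$ by $y=c_i=\tilde c_i=x$, $p=0$, $e=0$ and $\pi_i=\Pi_i(0)$.
In $\theta$ take $a_1=x/\psi(t_0)$, $b_1=t_0$, and all other entries zero.
Then $\hat x_0=x$.

Let $\eta=M^{-C}$ be the bound in~\eqref{eq:run}, with a sufficiently large exponent.
We prove by induction that~\eqref{eq:lock} holds and that $\Norm{c_{i,k}},\Norm{\tilde c_{i,k}}\le R+1$.
This is true for $k=0$.
Assume it for all indices up to some $k<N$, and let $j\le k$.
Up to $\eta$, we have $\theta_{j+1}=E(y_j,\omega_j)$ and $p_{j+1}=(\hat x_j,\omega_j)$.
Near this point $\Ev$ has a polynomially bounded Lipschitz constant.
Since $\Norm{y_j-\hat x_j}\le\rho\le1/M$, Lemma~\ref{lem:two} gives~\eqref{eq:defect} at the index $j$.
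For $M\ge C$ the right side of~\eqref{eq:defect} is at most $\vartheta\rho$.
As $F$ is bounded by $R$, the bounds on $\hat x_{k+1}$, $c_{i,k+1}$ and $\tilde c_{i,k+1}$ follow.
Furthermore, for $j\le k$ and $\Norm c\le B$,
\begin{equation}\label{eq:onestep}
\Norm{G(c,\omega_j)-\hat x_{j+1}}\le L_F\Norm{c-\hat x_j}+2\vartheta\rho .
\end{equation}

Suppose that $k\ge2$, and put $e^*=(\hat x_{k-2}-y_{k-2})/\rho$, so that $\Norm{e^*}\le1$.
The point $y_{k-2}+\rho\zeta_i$ is at distance $\rho\Norm{e^*-\zeta_i}$ from $\hat x_{k-2}$.
Three applications of~\eqref{eq:onestep}, together with $\eta\le\vartheta\rho$, give
\begin{equation}\label{eq:three}
\Norm{G(\tilde c_{i,k},\omega_k)-\hat x_{k+1}}\le L_F^3\rho\big(\Norm{e^*-\zeta_i}+9\vartheta\big).
\end{equation}
The second line of~\eqref{eq:update} gives $\pi_{i,k}=\Pi_i(e^*)+O(\eta)$.
By~\eqref{eq:select},
\[
\Norm{y_{k+1}-\hat x_{k+1}}\le19L_F^3\vartheta\rho+C\eta\le\rho .
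\]
For $k=0,1$ the candidates start at $\hat x_0$, so~\eqref{eq:three} holds without the term $\Norm{e^*-\zeta_i}$.
Since then $\pi_{i,k}=\Pi_i(0)+O(\eta)$, the conclusion is the same.
This closes the induction.
Finally, $\theta_k$ is polynomially bounded because $E$ is plain, and the other components of $r_k$ are bounded by $C$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:cont}}\label{sec:proof}
The two terms of $n_\star$ correspond to two tasks.
The map $\bar\Phi(1,\cdot,\cdot)$ has $d$ arguments and is iterated, so it is needed with accuracy $\eps/S$.
The map $\bar\Phi$ has $d+1$ arguments but is used only once, so accuracy $\eps$ is enough.
The remaining obstacle is that the decoder sees only a mixture of two hidden states.
To undo the mixing we approximate certain functions of $\tau$ that vary on small scales.

\begin{lemma}\label{lem:bump}
Let $\sigma$ be regular and fix an integer $q\ge2$.
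A smooth function $g$ supported in $[-1,1]$ is within $C\Norm g_qM^{-q}$, on all of $\Reals$, of a sum of at most $CM^2$ terms $c_j\sigma'(Mt-b_j)$ with $|c_j|\le C\Norm g_q$ and $|b_j|\le CM$.
\end{lemma}
\begin{proof}
Since $\int\sigma'\ne0$, the moment $\int t^j\sigma'(t-i)\dd t$ is a polynomial in $i$ of degree exactly $j$.
Hence some combination $k$ of the functions $\sigma'(\cdot-i)$, $0\le i<q$, has integral $1$ and vanishing moments of orders $1,\dots,q-1$.
By Taylor's formula,
\[
g(t)=\int g(b)Mk(M(t-b))\,\dd b+O(\Norm g_qM^{-q}).
\]
The integrand is supported in $[-1,1]$, and its $q$th derivative in $b$ has $L^1$ norm at most $C\Norm g_qM^q$.
By Poisson summation, the Riemann sum with step $M^{-2}$ has error at most $C\Norm g_qM^{q}M^{-2q}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It is enough to obtain the error $C\eps$ for all $\eps\le1/C$, because dividing $\eps$ by a constant only changes the constants in the statement.
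Put $M_1=\eps^{-1/(2s)}$ in case (a) and $M_1=\eps^{-1/s}$ in case (b), and let
\[
M=\max\{M_1,(S/\eps)^{1/(2s)}\}.
\]
Note that $\log M\le C\Lambda$.
Apply Theorem~\ref{thm:dt} to $F=\bar\Phi(1,\cdot,\cdot)$.

We append to $r$ an output component $o$.
Its initial value $o_0$ is affine in $x$, its update is a layer $H_o(\tau,r,\omega)$ that does not depend on $o$, and it is decoded by a layer $\Gamma(o)$.
These objects are specified below and have polynomially bounded sizes and coefficients.
By Lemma~\ref{lem:gates}, we replace $(H,H_o)$ by a network with error $M^{-C}$ on a ball of polynomial radius, the exponent of the error being as large as we wish.
We do the same for $\Gamma$ unless it is affine.
Lemma~\ref{lem:real} then gives a model with polynomially bounded weights.

If the states $r_0,\dots,r_k$ of this model satisfy~\eqref{eq:run}, then $\Norm{r_k}\le M^C$ by Theorem~\ref{thm:dt}, and so the next step satisfies~\eqref{eq:run} too.
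Thus~\eqref{eq:defect} and~\eqref{eq:lock} hold for all $k$.
Assumption~3, with $\delta=CM^{-2s}\le C\eps/S$, yields
\begin{equation}\label{eq:track}
\Norm{\hat x_k-x_k}\le C\eps,\qquad k\Delta\le T .
\end{equation}
On balls of polynomial radius, $H_o$ and the Lipschitz constant of $\Gamma$ are polynomially bounded.
Hence the output of the model at time $(k+\tau)\Delta$ is within $\eps$ of
\begin{equation}\label{eq:ideal}
\Gamma\big((1-\tau)o_k+\tau H_o(\tau,r_k,\omega_k)\big),
\end{equation}
where $o_k:=H_o(1,r_{k-1},\omega_{k-1})$ for $k\ge1$.
We must make~\eqref{eq:ideal} equal to $\Phi(\tau,x_k,\omega_k)+O(\eps)$ for $k\Delta\le T$ and $\tau\in[0,1]$.

\emph{Case (b).}
Let $P$ be the approximation~\eqref{eq:jackson} of $\bar\Phi$ with parameter $M_1$ and $B=R+2$. Its error is $C\eps$.
The components of the function
\[
\frac{P(\tau,y,\omega)-P(0,y,\omega)}{\tau}=\int_0^1\partial_\tau P(t\tau,y,\omega)\,\dd t
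\]
are $M_1$-band-limited with mass $CM_1^{d+2}$.
By Lemma~\ref{lem:dict}(i), this function is within $C\eps$ of a plain layer $Q$ with $CM_1^{d+1}\log M_1$ units.
Take $H_o=y+Q(\tau,y,\omega)$, $o_0=x$ and $\Gamma=\Id$.

Since $M^{-s}\le\eps$, we have $\Norm{y_k-x_k}\le C\eps$.
As $\bar\Phi$ is Lipschitz and $\bar\Phi(0,x_k,\omega_k)=x_k$, it follows that
\[
y_k+\tau Q(\tau,y_k,\omega_k)=\Phi(\tau,x_k,\omega_k)+O(\eps).
\]
The case $\tau=1$ at the previous index shows that $o_k=x_k+O(\eps)$.
The expression~\eqref{eq:ideal} differs from the left side above by $(1-\tau)(o_k-y_k)=O(\eps)$, as required.
The model is affine with $\gamma\circ\beta=\Id$.
Its width is at most $C\Lambda^{d+1}(M^d+M_1^{d+1})\le C\Lambda^{d+2}\naff$.

\emph{Case (a).}
Apply Lemma~\ref{lem:two} to $\bar\Phi$ with parameter $M_1$ and $B=R+2$, obtaining $E_1$ and vectors $w_j$.
Write $E_1(\tau,y,\omega)=(a_j,b_j)_j$ and define
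\[
V(\tau,r,\omega)=(a_j,t_j)_j,\qquad t_j=w_j\cdot(\tau,\Xi(r),\omega)+b_j ,
\]
where $j\ge1$.
This is a layer with units of the form $a\psi(c)$, so $(1-\tau)V$ is a layer as well.
Put $\Dec((a_j,t_j)_j)=\sum_ja_j\psi(t_j)$ and $V_k(\tau)=V(\tau,r_k,\omega_k)$.
Since $\Norm{y_k-\hat x_k}\le1/M_1$, Lemma~\ref{lem:two} and~\eqref{eq:track} give
\begin{equation}\label{eq:DV}
\Dec(V_k(\tau))=\Phi(\tau,x_k,\omega_k)+O(\eps).
\end{equation}
Let $v_0$ have $a_1=x/\psi(t_0)$, $t_1=t_0$ and all other entries zero, and let $v_k=V_{k-1}(1)$ for $k\ge1$.
Then $\Dec(v_k)=x_k+O(\eps)$.
Choose $W=M^C$ so that, on the convex hull of all these points $v_k$ and $V_k(\tau)$, it bounds the norm, the sum $\sum_j\Norm{a_j}$ and the Lipschitz constant of $\Dec$.

The decoder will receive $\mu V_k(\tau)$, where $\mu:=\tau(1-\tau)$, and has to remove the factor $\mu$.
Take a smooth $\chi\ge0$, supported in $[1/2,2]$, with $\sum_{i\in\Ints}\chi(2^i\mu)=1$ for $\mu>0$. Set
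\[
I=\lceil\log_2(W^2/\eps)\rceil,\qquad\kappa=\sum_{i=1}^I\chi(2^i\mu).
\]
Then $I\le C\log M$ and $0\le\kappa\le1$. Since $\mu\le1/4$, we have $\kappa=1$ whenever $\mu\ge2^{-I}$.

Because $\psi$ is bounded on a double sector, the functions $\vartheta\mapsto\psi(b/\vartheta)$ with $b\in\Reals$ are holomorphic and uniformly bounded on a fixed complex neighbourhood of $[1/2,2]$.
Hence there are $C\log M$ Chebyshev nodes $\vartheta_l$ in this interval, with Lagrange polynomials $\Lag_l$, such that
\begin{equation}\label{eq:scale}
\Big|\psi(b/\vartheta)-\sum_l\Lag_l(\vartheta)\psi(b/\vartheta_l)\Big|\le\eps/W
\end{equation}
for all $b\in\Reals$ and $\vartheta\in[1/2,2]$.

Consider the smooth functions
\[
f_0(\tau)=\kappa/\mu,\qquad f_{il}(\tau)=\chi(2^i\mu)\Lag_l(2^i\mu)/\mu^2,
\]
for $1\le i\le I$, extended by zero outside $(0,1)$.
For $i\ge4$, the function $f_{il}$ and the $i$th summand of $f_0$ consist of two pieces, supported in $[0,2^{2-i}]$ and $[1-2^{2-i},1]$.
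For $i\le3$ we regard them as one piece, supported in $[0,1]$.
Map the supporting interval affinely onto $[-1,1]$.
Then $2^i\mu$ becomes a quadratic with bounded coefficients.
By Markov's inequality for the derivatives of $\Lag_l$, each piece has $\Norm\cdot_q\le C4^IM$ for any fixed $q$.
Here $4^I$ is polynomially bounded, with an exponent independent of $q$.
Lemma~\ref{lem:bump} therefore gives layers $\tilde f_0,\tilde f_{il}$ that approximate $f_0,f_{il}$ to within any prescribed power of $1/M$.
Together they have $CM^2\log^2M$ units, all of the form $\sigma'(c(\tau))$.

Now let $o=(v,v^\circ,g_0,(g_{il}))$ with $v^\circ=(a_j^\circ,t_j^\circ)_j$, let $o_0=(v_0,0,0,0)$, and define
\begin{align*}
H_o&=\big(V,\ (1-\tau)V,\ (1-\tau)\tilde f_0,\ ((1-\tau)\tilde f_{il})\big),\\
\Gamma(o)&=(1-g_0)\Dec(v)+\sum_{i,l,j}g_{il}\,a_j^\circ\,\psi(2^it_j^\circ/\vartheta_l).
\end{align*}
Both are layers.
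We have $o_k=(v_k,0,0,0)$ for every $k$, so the argument of $\Gamma$ in~\eqref{eq:ideal} is
\[
\big(\bar v,\ \mu V_k(\tau),\ \mu\tilde f_0,\ (\mu\tilde f_{il})\big),
\]
where $\bar v=(1-\tau)v_k+\tau V_k(\tau)$.
We replace each $\tilde f$ by $f$, at the cost of an error $\eps$.
With $V_k(\tau)=(a_j,t_j)_j$, the expression~\eqref{eq:ideal} becomes
\begin{multline*}
(1-\kappa)\Dec(\bar v)\\
+\sum_{i}\chi(2^i\mu)\sum_ja_j\sum_l\Lag_l(2^i\mu)\psi(2^i\mu t_j/\vartheta_l).
\end{multline*}
By~\eqref{eq:scale}, with $\vartheta=2^i\mu$ and $b=2^i\mu t_j$, this is within $\eps$ of
\[
(1-\kappa)\Dec(\bar v)+\kappa\Dec(V_k(\tau)).
\]
If $\kappa=1$, we are done by~\eqref{eq:DV}.
Otherwise $\mu<2^{-I}$, so one of $1-\tau$ and $\tau$ is at most $2\eps/W^2$.
In the first case $\Dec(\bar v)$ is within $4\eps$ of $\Dec(V_k(\tau))$.
In the second it is within $4\eps$ of $\Dec(v_k)=x_k+O(\eps)$, and $\Norm{\Phi(\tau,x_k,\omega_k)-x_k}\le R\tau\le C\eps$.
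In both cases~\eqref{eq:DV} gives the required estimate.

The layer $(H,H_o)$ has at most
\[
C\big(M^d\Lambda^{d+1}+M_1^{d+1}\Lambda^{d+2}+M^2\Lambda^2\big)
\]
units, and the same bound holds for the dimension of $(r,o)$.
The decoder has at most $CM_1^{d+1}\Lambda^3$ units.
Since $d\ge2$, the width is at most $C\Lambda^{d+2}n_\star$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
For any model, $\hat\Flow(\tau\Delta,x,u_\omega)$ is continuous in $(\tau,x,\omega)$.
If accurate models exist, $\Phi$ is a locally uniform limit of such functions and is continuous.

Conversely, let $\Phi$ be continuous and $T<\infty$.
Then $K$ is compact, and $N_a(K)\subset X$ for some $a>0$.
On $[0,1]\times N_a(K)\times K_\omega$, let $\varpi$ be a modulus of continuity of $\Phi$ and let $P$ be a polynomial within $\delta$ of $\Phi$.
The function
\[
x+\big(P(\tau,x,\omega)-P(0,x,\omega)\big)/\tau
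\]
is a polynomial, so on the same set it is within $\delta$ of a network $\tilde H$~\cite{Hornik}.
Thus $(1-\tau)x+\tau\tilde H$ is within $3\delta$ of $\Phi$ there.
Apply Lemma~\ref{lem:real} with $\iota=\tilde\Gamma=\Id$, and put $e_k=\Norm{r_k-x_k}$, so that $e_0=0$.
As long as $e_k\le a$, both $e_{k+1}$ and the error on $[k\Delta,(k+1)\Delta]$ are at most $\varpi(e_k)+3\delta$.
There are finitely many steps, so the error tends to zero uniformly as $\delta\to0$.
\end{proof}

\section{Flows of Differential Equations}\label{sec:odes}
We turn to flows of Ordinary Differential Equations (ODEs)
\begin{equation}\label{eq:ode}
\dot\xi(t)=f(\xi(t),u(t)),\qquad\xi(0)=x ,
\end{equation}
whose solutions exist for all $t\ge0$ and all bounded measurable inputs.
We first check the assumptions of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:ode}
Let $T\ge\Delta$, let $N=\lfloor T/\Delta\rfloor\le\infty$, and assume the following.
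\begin{enumerate}[I)]
\item The function $f$ is $C^s$, and on $\Reals^{d_\omega}\times[0,1)$ the map $\alpha$ agrees with a $C^s$ function on $\Reals^{d_\omega+1}$.
\item For some $a>0$, the set $N_a(K)$ lies in a compact set $K'\subset X$.
\item For $1\le k<N$ and $u\in\Controls(K_\omega)$, the map $\Flow(k\Delta,\cdot,u)$ is $L_k$-Lipschitz on $N_a(K)$, and $S:=1+\sum_{1\le k<N}L_k$ is finite.
\end{enumerate}
Then Assumptions~1--3 hold with this $S$, and with $R$ depending only on $s,f,\alpha,\Delta,a,K'$ and $K_\omega$.
\end{lemma}

For finite $T$, Conditions~II and~III follow from Condition~I.
For $T=\infty$, Condition~III holds under exponential incremental stability, that is, when $L_k$ decays geometrically.
If $X=\Reals^{d_x}$ and $v\cdot D_xf\,v\le\lambda\Norm v^2$ everywhere, one may take $L_k=\ee^{\lambda k\Delta}$.

\begin{proof}
The inputs in $\Controls(K_\omega)$ are bounded and measurable, which gives Assumption~1 for large $R$.
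Use the $C^s$ extension of $\alpha$ in~\eqref{eq:ode}.
By smooth dependence of solutions on time, initial state and parameters, $\Phi$ extends to a $C^s$ function near $[0,1]\times K'\times K_\omega$.
Multiplying by a cutoff gives $\bar\Phi$, equal to $\Phi$ on this set.
Choose $R\ge\max\{\Norm{\bar\Phi}_s,2/a\}$.

Let $(\hat x_k)$ be as in Assumption~3, let $k\le N$, and suppose that $\Norm{\hat x_j-x_j}\le S\delta$ for $j<k$.
Put $\tilde x_j=\Phi(1,\hat x_{j-1},\omega_{j-1})$ and $F_j=\Flow((k-j)\Delta,\cdot,u^{j\Delta})$.
For $1\le j<k$, both $\hat x_j$ and $\tilde x_j$ lie in $N_a(K)$, since $S\delta+\delta\le2/R$.
The telescoping identity
\[
\hat x_k-x_k=\hat x_k-\tilde x_k+\sum_{j=1}^{k-1}\big(F_j(\hat x_j)-F_j(\tilde x_j)\big)
\]
then gives $\Norm{\hat x_k-x_k}\le S\delta$.
\end{proof}

The lower bounds follow the entropy method of Kolmogorov and Tikhomirov~\cite{KT}: we exhibit more well-separated flows than small models can represent.
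To obtain the factor $S$, we use the input to steer each local perturbation of the vector field to an unstable equilibrium.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Rescale time so that $\Delta=1$.
Let $X=\Reals^{d_x}$, $K_x=[-1,1]^{d_x}$ and $K_\omega=[-1,1]^{d_\omega}$.
Constants may now depend on $L$ and $b$.

\begin{sublemma}\label{sub:count}
Let $n,W\ge2$ and let $N'\ge1$ be an integer.
Consider a family of models of width at most $n$ and weights bounded by $W$, whose outputs on $[0,N']\times K_x\times\Controls(K_\omega)$ are pairwise at least $\eps$ apart in the supremum norm.
The logarithm of its cardinality is at most $Cn^2N'\log(nW/\eps)$.
If the models are affine and $N'=1$, it is at most $Cn\log(nW/\eps)$.
\end{sublemma}
\begin{proof}
Treat separately the four cases according to which of $\beta,\gamma$ are affine, and pad with zero weights.
A model is then a point in a cube of side $2W$ and dimension at most $Cn^2$.
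Hidden states are bounded by $(nW)^C$, and on such states each of $\beta,h,\gamma$ is $(nW)^C$-Lipschitz in its arguments and weights.
The output is therefore $(nW)^{CN'}$-Lipschitz in the weights.
A grid of mesh $\eps(nW)^{-CN'}$ has at most one member of the family in each cell, which gives the first bound.

The output of an affine model on $[0,1]$ is
\[
(1-\tau)\gamma(\beta(x))+\tau\gamma(h(\tau,\beta(x),\omega_0)).
\]
After composing the affine maps, it is described by $Cn$ numbers bounded by $(nW)^C$, and is $(nW)^C$-Lipschitz in them.
The same argument applies.
\end{proof}

We take $W=(S/\eps)^b$.
We may restrict attention to $2\le n\le(S/\eps)^{d+1}$, since larger widths satisfy all the claimed bounds.
Then $\log(nW/\eps)\le C\Lambda$.

Fix a smooth $\phi:\Reals^D\to[0,1]$, supported in $(-\frac12,\frac12)^D$ and equal to $1$ on $[-\frac14,\frac14]^D$.
For $0<\varrho\le1/4$, a cube $Q\subset\Reals^D$ of side at least $1/2$ contains at least $(4\varrho)^{-D}$ disjoint open cubes of side $\varrho$.
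To each subset $A$ of their centres associate
\begin{equation}\label{eq:bumps}
g(p)=c_0\varrho^s\sum_{p'\in A}\phi((p-p')/\varrho).
\end{equation}
Fix $c_0\in(0,1/4]$, independently of $\varrho$, so small that $\Norm g_s\le1$ and $\Norm{\nabla g}\le\min\{1/2,|\log L|\}$.
Let $\mathbf e_1$ be the first basis vector of $\Reals^{d_x}$.

\emph{The first term.}
Take $D=d+1$, $Q=[0,1]^{d+1}$, $a=\min\{L,1\}$ and $\alpha(\omega,t)=(\omega,t-\lfloor t\rfloor)$. Let
\[
\Phi_g(\tau,x,\omega)=a^\tau\big(x+g(\tau,x,\omega)\mathbf e_1\big).
\]
Each $\Phi_g(\tau,\cdot,\omega)$ is a diffeomorphism of $\Reals^{d_x}$, and it is the identity for $\tau=0$.
Hence
\[
f\big(\Phi_g(\tau,x,\omega),(\omega,\tau)\big)=\partial_\tau\Phi_g(\tau,x,\omega)
\]
defines a smooth $f$ for which $\Phi=\Phi_g$.
As $f(\xi,u)-\xi\log a$ is bounded, solutions exist for all time.
We have $\Phi_g(1,x,\omega)=ax$, so $K=K_x$.
Multiplying $\Phi_g$ by a fixed cutoff equal to $1$ on $[0,1]\times N_1(K)\times K_\omega$ gives Assumptions~1--3, with $S$ as in~\eqref{eq:S} and with $R$ independent of $g$, $\varrho$ and $N$.

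Choose $\varrho$ by $ac_0\varrho^s=3\eps$.
Distinct flows in this family are at least $3\eps$ apart on $[0,1]$, so $\eps$-accurate models of them are at least $\eps$ apart.
If all of them have such models of width at most $n$, with weights bounded by $W$, Sublemma~\ref{sub:count} gives
\begin{equation}\label{eq:first}
\eps^{-(d+1)/s}\le Cn^2\Lambda .
\end{equation}
For affine models it gives the same bound with $n$ in place of $n^2$.
If $L<1$, then $S\le1/(1-L)$ and the first terms of $n_\star$ and $\naff$ dominate the second up to a constant. This settles the case $L<1$.

\emph{The second term.}
Let $L>1$, $\lambda=\log L$, $D=d$, $Q=[1/2,1]^d$ and $\alpha(\omega,t)=\omega$.
Let $\sat$ be a bounded smooth function with $0\le\sat'\le1$ that equals the identity on $[-2,2]$.
Let $\chi_0,\chi_1:\Reals\to[0,1]$ be smooth and supported in $[-1/4,1/4]$ and $[-1,-1/2]$ respectively, with $\chi_0(0)=\chi_1(-3/4)=1$. Define
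\begin{multline*}
f(\xi,u)=\big[\lambda\chi_0(u_1)\sat(\xi_1)-\chi_1(u_1)\\
+\sat(\xi_1)-\xi_1+g(\xi,u)\big]\mathbf e_1 .
\end{multline*}
The bracket is $-\xi_1$ plus a bounded function, so all trajectories from $K_x$ stay in a fixed compact set.
The functions $\chi_0$ and $g$ have disjoint supports in $u_1$, whence $v\cdot D_xf\,v\le\lambda\Norm v^2$.
Lemma~\ref{lem:ode} applies with $L_k=L^k$.
The derivatives of $f$ of orders $1,\dots,s$ are bounded uniformly in $g$ and $\varrho$.
By the variational equations, one value of $R$ therefore serves for all $g$, $\varrho$ and $N$.

Choose $\varrho$ so that $\delta:=c_0\varrho^s=3\eps L^{2-N}$, and note that $\delta\le\varrho/4$.
Consider two distinct subsets in~\eqref{eq:bumps}, and a centre $(x,\omega_0)$ that belongs to only one of them.
Start both systems at $x$ and apply $\omega_0$.
During the first period, one system stays at $x$, while the other moves at constant speed to $x+\delta\mathbf e_1$.
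In the second period, apply an input $u$ for which $\chi_1(u_1)$ equals the first coordinate of $x$.
The first coordinates of the two states become $0$ and $\delta$.
From then on apply the input $0$.
At time $N$ the first coordinates are $0$ and $\delta L^{N-2}=3\eps$.

Thus the flows are pairwise at least $3\eps$ apart at time $T$.
We have $L^{N-1}\le S\le L^N/(L-1)$, so $N\le C\Lambda$ and $\varrho^s\le C\eps/S$.
If all these flows have $\eps$-accurate models of width at most $n$, with weights bounded by $W$, Sublemma~\ref{sub:count} gives
\begin{equation}\label{eq:second}
(S/\eps)^{d/s}\le Cn^2\Lambda^2 .
\end{equation}
This proves the last assertion of the theorem.
Parts (a) and (b) follow by using whichever of~\eqref{eq:first} and~\eqref{eq:second} corresponds to the larger term.
\end{proof}

\section{Example}\label{sec:example}
Consider the velocity of a mass subject to viscous and dry friction,
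\[
\dot\xi(t)\in-\xi(t)-\Sgn(\xi(t))+u(t),
\]
where $\Sgn$ is the sign function with $\Sgn(0)=[-1,1]$.
Take piecewise constant inputs and $K_x=K_\omega=[-2,2]$, so that $d=2$.
For $\omega=0$, the right derivative of $\Phi$ at $\tau=0$ equals $-\Delta(x+1)$ for $x>0$ and vanishes at $x=0$.
Hence $\Psi$ is discontinuous, and~\cite[Theorem~1]{ADJ} does not apply.

By monotonicity of $\Sgn$, two solutions satisfy
\[
\frac{\dd}{\dd t}|\xi-\xi'|\le-|\xi-\xi'|+|u-u'|
\]
almost everywhere.
The interval $[-2,2]$ is invariant, and $|\dot\xi|\le5$ on it.
So $\Phi$ is Lipschitz on $[0,1]\times[-2,2]^2$, and $\Phi(1,\cdot,\omega)$ is a contraction with factor $\ee^{-\Delta}$.
Let $\bar\Phi$ be the composition of $\Phi$ with the projection onto this box.
Theorem~\ref{thm:main} applies with $s=1$, $T=\infty$ and $S=1/(1-\ee^{-\Delta})$.
It gives a $\tanh$ model of width $O(\eps^{-3/2}\log^4(1/\eps))$, with a constant depending on $\Delta$, that is $\eps$-accurate for all $t\ge0$.

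\section{Conclusions}\label{sec:conclusion}
We have determined, up to logarithmic factors, the worst-case width that the architecture of~\cite{ADJ} needs for flows of a given smoothness and sensitivity.
The cost of a long horizon is the same for affine and for nonlinear decoders.
On a fixed horizon, or for a contracting system, a nonlinear decoder halves the exponent of $1/\eps$.

Some cases remain open.
The lower bounds assume polynomially bounded weights, and they exclude the marginal case $L=1$.
The flows that force the first term of $n_\star$ use an input that reveals the phase within the control period.
For piecewise constant inputs and $L>1$, our bounds for general models match when $S\ge\eps^{-1/d}$, while on a fixed horizon they place the optimal exponent of $1/\eps$ between $d/(2s)$ and $(d+1)/(2s)$.
Finally, our results concern the existence of accurate models, and we do not know whether training finds models of this size.

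\begin{thebibliography}{99}
\bibitem{ADJa} M.~Aguiar, A.~Das, and K.~H. Johansson, ``Learning flow functions from data with applications to nonlinear oscillators,'' in \emph{Proc. IFAC World Congress}, 2023.
\bibitem{ADJ} M.~Aguiar, A.~Das, and K.~H. Johansson, ``Universal approximation of flows of control systems by recurrent neural networks,'' arXiv:2304.00352, 2023.
\bibitem{Ruiter} M.~Ruiter, M.~Aguiar, J.~Rap, K.~H. Johansson, and A.~Das, ``RHYME-XT: A neural operator for spatiotemporal control systems,'' arXiv:2603.17867, 2026.
\bibitem{Sontag92} E.~D. Sontag, ``Neural nets as systems models and controllers,'' in \emph{Proc. 7th Yale Workshop on Adaptive and Learning Systems}, 1992.
\bibitem{SZ} A.~M. Sch\"afer and H.~G. Zimmermann, ``Recurrent neural networks are universal approximators,'' in \emph{Proc. ICANN}, 2006.
\bibitem{HR} J.~Hanson and M.~Raginsky, ``Universal simulation of stable dynamical systems by recurrent neural nets,'' in \emph{Proc. 2nd Conf. Learning for Dynamics and Control}, 2020, pp.~384--392.
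\bibitem{Bishop} A.~N. Bishop, ``Universal time-uniform trajectory approximation for random dynamical systems with recurrent neural networks,'' arXiv:2211.08018, 2022.
\bibitem{Mhaskar} H.~N. Mhaskar, ``Neural networks for optimal approximation of smooth and analytic functions,'' \emph{Neural Computation}, vol.~8, 1996.
\bibitem{Petrushev} P.~P. Petrushev, ``Approximation by ridge functions and neural networks,'' \emph{SIAM J. Math. Anal.}, vol.~30, 1998.
\bibitem{FuWang} Z.~Fu and Y.~Wang, ``Optimal Sobolev approximation by deterministic and random shallow sigmoidal networks,'' arXiv:2608.19797, 2026.
\bibitem{Jiao} Y.~Jiao, Y.~Wang, and B.~Yan, ``Approximation bounds for recurrent neural networks with application to regression,'' arXiv:2409.05577, 2024.
\bibitem{Pan} Y.~Pan, C.~Hutter, and H.~B\"olcskei, ``Metric-entropy limits on the approximation of nonlinear dynamical systems,'' arXiv:2407.01250, 2024.
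\bibitem{Abadie} V.~Abadie, C.~Hutter, and H.~B\"olcskei, ``Recurrent neural networks approximate continuous functions,'' arXiv:2606.20325, 2026.
\bibitem{ALZ} A.~\'Alvarez-L\'opez, L.~Liverani, and E.~Zuazua, ``Constructive interpolation and generalization rates for neural ODEs: a control perspective,'' arXiv:2606.00469, 2026.
\bibitem{LiMatzakos} Z.~Li and N.~M. Matzakos, ``Long-time trajectory approximation via SA-NODEs: Model predictive and Floquet strategies,'' arXiv:2608.10738, 2026.
\bibitem{HH} B.~G. Horne and D.~R. Hush, ``Bounds on the complexity of recurrent neural network implementations of finite state machines,'' \emph{Neural Networks}, vol.~9, 1996.
\bibitem{Indyk} P.~Indyk, ``Optimal simulation of automata by neural nets,'' in \emph{Proc. STACS}, 1995.
\bibitem{SYZ} Z.~Shen, H.~Yang, and S.~Zhang, ``Nonlinear approximation via compositions,'' \emph{Neural Networks}, vol.~119, 2019.
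\bibitem{LSYZ} J.~Lu, Z.~Shen, H.~Yang, and S.~Zhang, ``Deep network approximation for smooth functions,'' \emph{SIAM J. Math. Anal.}, vol.~53, 2021.
\bibitem{Yarotsky} D.~Yarotsky, ``Optimal approximation of continuous functions by very deep ReLU networks,'' in \emph{Proc. COLT}, 2018.
\bibitem{Bedrij} O.~J. Bedrij, ``Carry-select adder,'' \emph{IRE Trans. Electronic Computers}, vol.~EC-11, 1962.
\bibitem{Trefethen} L.~N. Trefethen, \emph{Approximation Theory and Approximation Practice}. SIAM, 2013.
\bibitem{Hornik} K.~Hornik, ``Approximation capabilities of multilayer feedforward networks,'' \emph{Neural Networks}, vol.~4, 1991.
\bibitem{KT} A.~N. Kolmogorov and V.~M. Tikhomirov, ``$\eps$-entropy and $\eps$-capacity of sets in function spaces,'' \emph{Uspekhi Mat. Nauk}, vol.~14, 1959.
\end{thebibliography}

\end{document}
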